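\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\mtx}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ei}{\mathbb{E}_{\mathrm{ind}}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\err}{\mtx{R}_n-\mtx{D}_\mu\mtx{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Matrix-level errors for transition matrices]{Concentration of Matrix-Level Errors for Markov Transition Matrices via the Iterated Poincar\'e Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

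\begin{abstract}
For every finite irreducible Markov chain, we prove that the total variation error of the Maximum Likelihood Estimation concentrates around its mean at a rate set by the iterated Poincar\'e gap, with no dependence on the mixing time or the number of states. The same holds, in Bernstein form, for every entry-wise $\ell_q$ norm on every set of entries. This solves a problem posed by Huang and Li. The proof rests on a McDiarmid-type inequality for separable convex functions of visit counts. An example shows that the result does not extend to arbitrary norms.
\end{abstract}
\maketitle

\section{Introduction}
Counting transitions is the standard way to learn a Markov chain from one trajectory. Consider an irreducible transition matrix $\mtx P=[p(u,v)]$ on a set $\Omega$ of $d\ge2$ states, with invariant distribution $\mu$, and a trajectory $u_1,\dots,u_{n+1}$ with $u_1\sim\nu$. The Maximum Likelihood Estimation (MLE) is built from the matrix $\mtx R_n$ with entries
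\[
r_n(u,v)=\frac1n\,\#\{k\le n:(u_k,u_{k+1})=(u,v)\},
\]
which estimates $\mtx D_\mu\mtx P=[\mu(u)p(u,v)]$. Huang and Li \cite[Theorem 1.1]{HLa} proved that each single entry satisfies
\begin{equation}\label{eq:HL}
\Prb_\nu\{|r_n(u,v)-\mu(u)p(u,v)|\ge t\}\le C\|\nu/\mu\|_\infty\exp(-c\,\eta_p(\mtx P)nt^2).
\end{equation}
Here $\eta_p(\mtx P)$ is the iterated Poincar\'e gap (IP gap), which is positive for every irreducible chain. They asked for a counterpart of \eqref{eq:HL} for the whole matrix in total variation. The obstacle they identified is the concentration of the error norm around its mean, which was known only with the mixing time in place of $1/\eta_p(\mtx P)$ \cite[Section 2.4]{HLa}.

Our first contribution is to prove this concentration. We write $\|\cdot\|_q$ for the entry-wise $\ell_q$ norm, so that $\|\cdot\|_{\mathrm{TV}}=\|\cdot\|_1/2$.

\begin{theorem}\label{thm:intro1}
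There is an absolute constant $c>0$ such that for all $q\in[1,\infty]$, $n\ge1$ and $t>0$,
\[
\Prb_\nu\left\{\big|\,\|\err\|_q-\E_\mu\|\err\|_q\,\big|\ge t\right\}\le2\|\nu/\mu\|_\mu\exp(-c\,\eta_p(\mtx P)nt^2).
\]
\end{theorem}

The principal case is $q=1$. There the mean can be of order one while the fluctuations are of order at most $(n\eta_p(\mtx P))^{-1/2}$, so the theorem does not follow from a bound on the size of the error. To our knowledge it is new even for reversible chains.

Our second contribution is the resulting sample complexity. For a nonnegative array $x$, put $\|x\|_{1/2}=(\sum_i\sqrt{x_i})^2$.

\begin{theorem}\label{thm:intro2}
Let $\varepsilon,\delta\in(0,1)$. Then $\|\err\|_{\mathrm{TV}}\le\varepsilon$ with probability at least $1-\delta$ whenever
\[
n\ge\frac{C}{\varepsilon^2}\left(\|\mtx D_\mu\mtx P\|_{1/2}+\frac{\|\mu\|_{1/2}+\log(2\|\nu/\mu\|_\mu/\delta)}{\eta_p(\mtx P)}\right),
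\]
where $C$ is an absolute constant.
\end{theorem}

This improves the bound of Wolfer and Kontorovich \cite{WK} in two ways. The mixing time is replaced by $1/\eta_p(\mtx P)$, and it no longer multiplies $\|\mtx D_\mu\mtx P\|_{1/2}$, which can be as large as $d^2$.

The route suggested in \cite{HLa} was a concentration inequality for general functions of the trajectory under an IP gap. Bounded differences are not enough for such an inequality, even for a norm of $\err$ and a reversible chain with absolute spectral gap at least $1/2$ (Example~\ref{ex:counter}). We prove it for a class of nonlinear functions that contains the total variation error.

\begin{theorem}\label{thm:intro3}
Let $N(x)$ be the number of visits of $u_1,\dots,u_n$ to $x$. Let $Y=\sum_{x\in\Omega}\varphi_x(N(x))$, where each $\varphi_x$ is $1$-Lipschitz and either convex or concave. Then for all $s>0$,
\[
\Prb_\mu\{|Y-\E_\mu Y|\ge s\}\le2\exp(-c\,\eta_p(\mtx P)s^2/n).
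\]
\end{theorem}

Section~\ref{sec:main} gives the full statements and compares them with earlier work. Section~\ref{sec:blocks} cuts the trajectory into blocks and compares these with independent blocks. Section~\ref{sec:bounds} proves the main results, and Appendix~\ref{sec:app} shows their limits.

\section{Matrix-level estimates of Markov matrices}\label{sec:main}

\subsection{Fundamentals}
\subsubsection{Notation}
The letters $C,c$ denote positive absolute constants that may change from line to line. We write $[n]=\{1,\dots,n\}$ and $\N_0=\{0,1,\dots\}$. The subscript in $\Prb_\nu$ and $\E_\nu$ is the law of $u_1$, and it is omitted when $\nu=\mu$. The matrix $\mtx D_\xi$ is diagonal with diagonal $\xi$, and $\mtx\Pi=\one\mu^{\mathrm T}$. For a set $B$ of entries, $\|\cdot\|_{q,B}$ is the $\ell_q$ norm of the entries in $B$.

The space $L_{2,\mu}$ has inner product $\la f,g\ra_\mu=\sum_u\mu(u)f(u)g(u)$. Both its norm and its operator norm are written $\|\cdot\|_\mu$, and we complexify it when needed. If the entries of one matrix are bounded in modulus by those of a nonnegative matrix, then so is its operator norm.

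For a finite set $J$ of times, $N_J\in\N_0^\Omega$ is the vector of visit counts $N_J(x)=\#\{k\in J:u_k=x\}$.

\subsubsection{The IP gap}
Following \cite{Cha,HLb}, set
\[
\eta_p(\mtx P)=\inf\left\{\|(\Id-\mtx P)h\|_\mu:\ \la\one,h\ra_\mu=0,\ \|h\|_\mu=1\right\}\in(0,2].
\]
On mean-zero functions $\sum_{j=i}^{i+L-1}\mtx P^j=(\mtx P^i-\mtx P^{i+L})(\Id-\mtx P)^{-1}$, and $\|\mtx P\|_\mu=1$. Hence
\begin{equation}\label{eq:cesaro}
\Big\|\sum_{j=i}^{i+L-1}(\mtx P^j-\mtx\Pi)\Big\|_\mu\le\frac2{\eta_p(\mtx P)},\qquad i\ge0,\ L\ge1.
\end{equation}
Summing covariances gives Chatterjee's bound \cite[Theorem 1.2]{Cha}:
\begin{equation}\label{eq:cha}
\Var\sum_{k=1}^nf(u_k)\le\frac{4n\|f\|_\mu^2}{\eta_p(\mtx P)}.
\end{equation}

\subsubsection{Separable functions}
Let $\Delta\varphi(j)=\varphi(j+1)-\varphi(j)$. We call $\varphi:\N_0\to\R$ \emph{admissible} if
\[
\sup_{j\ge0}|\Delta\varphi(j)|\le1\qquad\text{and}\qquad\sum_{j\ge0}|\Delta^2\varphi(j)|\le2.
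\]
Every $1$-Lipschitz convex or concave function is admissible. For nonempty $B\subset\Omega$, let $\mathcal C_B$ be the class of functions
\[
\Phi(N)=\sum_{x\in B}\varphi_x(N(x)),\qquad N\in\N_0^\Omega,
\]
with all $\varphi_x$ admissible. This class is closed under negation, addition of constants, convex combinations, and translations $\Phi\mapsto\Phi(N'+\cdot)$ with $N'\in\N_0^\Omega$. Moreover,
\begin{equation}\label{eq:lip}
|\Phi(N+N')-\Phi(N)|\le\sum_{x\in B}N'(x).
\end{equation}

\subsection{Main results}
Put $\mu_2(u,v)=\mu(u)p(u,v)$.

\begin{theorem}\label{thm:MLE}
Let $\mtx P$ be irreducible, $n\ge1$, $q\in[1,\infty]$, and let $B\subset\Omega^2$ satisfy $\mu_2(B)>0$. Set $Z=\|\err\|_{q,B}$.
\begin{enumerate}
\item For every initial distribution $\nu$ and every $t>0$,
\[
\Prb_\nu\{|Z-\E_\mu Z|\ge t\}\le2\|\nu/\mu\|_\mu\exp\left(-\frac{c\,n\,\eta_p(\mtx P)\,t^2}{\mu_2(B)+t}\right).
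\]
\item If $q\ge2$, the same bound holds for $\Prb_\nu\{Z\ge t\}$.
\item The expected total variation error satisfies
\[
\E_\mu\|\err\|_{\mathrm{TV}}\le\frac12\sqrt{\frac{\|\mtx D_\mu\mtx P\|_{1/2}}n}+\sqrt{\frac{\|\mu\|_{1/2}}{n\,\eta_p(\mtx P)}}.
\]
\end{enumerate}
\end{theorem}

Since $0\le Z\le2$, part (1) with $B=\Omega^2$ gives Theorem~\ref{thm:intro1}. Adding part (3) gives Theorem~\ref{thm:intro2}. Up to the value of $c$, part (2) with $|B|=1$ implies \eqref{eq:HL} and its complete version \cite[Theorem 2.1(2)]{HLa}. The Gaussian rate $n\eta_p(\mtx P)/\mu_2(B)$ is optimal up to a constant (Example~\ref{ex:sharp}).

\begin{theorem}\label{thm:sep}
Let $\mtx P$ be irreducible, $\tau\ge\max\{1,1/\eta_p(\mtx P)\}$, $B\subset\Omega$ nonempty, and $\rho=\mu(B)$. Let $\Phi\in\mathcal C_B$ and $Y=\Phi(N_{[n]})$. For the stationary chain,
\begin{equation}\label{eq:mgf}
\log\E e^{\theta(Y-\E Y)}\le C(1+\theta^2\tau\rho n),\qquad|\theta|\le c/\tau,
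\end{equation}
and for all $s>0$,
\begin{equation}\label{eq:tail}
\Prb\{|Y-\E Y|\ge s\}\le2\exp\left(-\frac{c\,s^2}{\tau(n\rho+s)}\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm:intro3} is the case $B=\Omega$, $\tau=2/\eta_p(\mtx P)$, because $|Y-\E Y|\le2n$. We have not optimized the constants, and the value of $c$ produced by the proof is very small.

\subsection{Related works}
The closest result is due to Wolfer and Kontorovich \cite[Theorem 3.3]{WK}. They apply Paulin's McDiarmid inequality \cite{Pau} to obtain concentration of the total variation error with exponent $cnt^2/t_{\mathrm{mix}}$. From it they deduce the sample complexity
\[
\frac{C\,t_{\mathrm{mix}}}{\varepsilon^2}\max\left\{\|\mtx D_\mu\mtx P\|_{1/2},\ \log\frac{\|\nu/\mu\|_\mu}\delta\right\}.
\]
We have $1/\eta_p(\mtx P)\le Ct_{\mathrm{mix}}$ by \cite[Theorem 1.4]{Cha}, and $\|\mu\|_{1/2}\le\|\mtx D_\mu\mtx P\|_{1/2}$. So Theorems~\ref{thm:intro1} and~\ref{thm:intro2} are never weaker, up to absolute constants. The ratio of $t_{\mathrm{mix}}$ to $1/\eta_p(\mtx P)$ is of order $\log d$ on bounded-degree expanders and of order $d$ for the lazy directed cycle. It is infinite for periodic chains.

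For scalar sums under an IP gap, Zhu \cite[Corollary 3.3]{Zhu} recently sharpened the inequality of \cite{HLb} to the classical Bernstein form. His result already gives Theorem~\ref{thm:MLE}(2) for a single entry, with explicit constants, so we claim no novelty for $|B|=1$. Passing from scalar sums to the total variation norm by a union bound introduces the dimension, and gives no concentration around the mean.

Under an absolute spectral gap, dimension-free bounds for vector-valued sums appear in \cite{NRR} and, with an additional relaxation assumption, in \cite{KBVR}. They control the size of a norm rather than its deviation from the mean. The McDiarmid inequalities of \cite{DG,HLMV} cover all functions with bounded differences, but they assume geometric ergodicity and their constants are not controlled by a gap alone. The mixing-free guarantees of \cite{BKW} concern a different loss, the R\'enyi divergence rate.

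Several ingredients of our proof are borrowed. The reduction to the chain of consecutive pairs is from \cite{HLa}. Feynman--Kac operators are the usual tool for Markov sums \cite{Lez,Zhu}. Expanding a transition operator into $\mtx\Pi$ and a small remainder is familiar from \cite{RR,NRR}. Recursive blocking goes back to \cite{Ibr} for variances and is used in \cite{MPR} for exponential moments. The step that lets us apply these tools to nonlinear functions is Lemma~\ref{lem:weights}. It uses Schoenberg's correspondence between negative and positive definite functions \cite{Sch} to write $e^{\theta\Phi}$ as an average of complex multiplicative functionals.

\section{Markov chains on blocks}\label{sec:blocks}
In this section and in Subsection~\ref{subsec:sep}, the chain is stationary and $B,\rho,\tau$ are as in Theorem~\ref{thm:sep}. We write $S_J=\sum_{x\in B}N_J(x)$ for the number of visits to $B$ at times in $J$.

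\subsection{Feynman--Kac operators}
Let $\mtx D$ be multiplication by the indicator $\one_B$, and let
\[
\mtx M_\theta=(\Id+(e^\theta-1)\mtx D)\mtx P.
\]
Then $\la f,\mtx M_\theta^Lg\ra_\mu=\E[f(u_1)e^{\theta S_{[L]}}g(u_{L+1})]$. We will multiply many such operators, so we need their operator norms.

\begin{lemma}\label{lem:FK}
For $0\le\theta\le1/(9\tau)$ and $L\ge1$, we have $\|\mtx M_\theta^L\|_\mu\le\exp(13\theta(\tau+\rho L))$.
\end{lemma}

\begin{proof}
Put $\theta_0=1/(9\tau)$ and $w=e^{\theta_0}-1\le1/(8\tau)$. Suppose first that $L\le\lceil\tau/\rho\rceil$, so that $\rho L\le2\tau$. On the direct sum of $L$ copies of $L_{2,\mu}$, define
\[
(\mathcal Gh)_i=\sum_{i<j\le L}\mtx D\mtx P^{j-i}\mtx Dh_j.
\]
This is a compression of the convolution operator on $\mathbb Z$ with symbol $\sum_{j=1}^Le^{\mathrm ij\alpha}\mtx D\mtx P^j\mtx D$. The symbol is dominated entry-wise by its value at $\alpha=0$. By Plancherel's theorem, \eqref{eq:cesaro} and $\|\mtx D\mtx\Pi\mtx D\|_\mu=\rho$,
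\[
\|\mathcal G\|\le\Big\|\sum_{j=1}^L\mtx D\mtx P^j\mtx D\Big\|_\mu\le\rho L+2\tau\le4\tau.
\]
If the real functions $h_1,\dots,h_L$ vanish outside $B$, it follows that
\[
\E\Big(\sum_ih_i(u_i)\Big)^2=\|h\|^2+2\la h,\mathcal Gh\ra\le9\tau\|h\|^2.
\]
For a real random variable $X$, put $h_i^X(x)=\one_B(x)\E[X\mid u_i=x]$. Then $\|h^X\|^2=\E[X\sum_ih_i^X(u_i)]$, so the Cauchy--Schwarz inequality gives
\[
\|h^X\|^2\le9\tau\,\E X^2.
\]
(This duality step is modelled on Kato's smoothing estimates \cite{Kat}.)

Take $X=f(u_1)$ and $X'=g(u_{L+1})$. Expanding $e^{\theta_0S_{[L]}}=\prod_{i\le L}(1+w\one_B(u_i))$ and using the Markov property, we get
\[
\la f,\mtx M_{\theta_0}^Lg\ra_\mu=\E[XX']+\sum_{r\ge1}w^r\la h^X,\mathcal G^{r-1}h^{X'}\ra.
\]
Therefore $\|\mtx M_{\theta_0}^L\|_\mu\le1+9\tau w/(1-4\tau w)\le4$. By submultiplicativity, $\|\mtx M_{\theta_0}^L\|_\mu\le4^{1+\rho L/\tau}$ for every $L$.

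Finally, for $f,g\ge0$ and $0\le\theta\le\theta_0$, H\"older's inequality gives
\[
\la f,\mtx M_\theta^Lg\ra_\mu\le\la f,\mtx M_{\theta_0}^Lg\ra_\mu^{\theta/\theta_0}\,\la f,\mtx P^Lg\ra_\mu^{1-\theta/\theta_0}.
\]
The norm of a nonnegative matrix is attained on nonnegative vectors, so $\|\mtx M_\theta^L\|_\mu\le4^{9\theta(\tau+\rho L)}$. Since $9\log4<13$, the lemma follows.
\end{proof}

Let $J$ be a union of at most $b$ intervals, where $b\ge1$. Apply the lemma on each interval, and use $\|\mtx P\|_\mu=1$ between them. This gives
\begin{equation}\label{eq:SJ}
\log\E e^{\theta S_J}\le13\theta(b\tau+\rho|J|),\qquad0\le\theta\le1/(9\tau).
\end{equation}
In particular $\Prb\{S_J\ge13(b\tau+\rho|J|)+9\tau x\}\le e^{-x}$ for $x\ge0$, and hence
\begin{equation}\label{eq:SJ4}
(\E S_J^4)^{1/4}\le C(b\tau+\rho|J|).
\end{equation}

\subsection{Random complex weights}

\begin{lemma}\label{lem:weights}
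Let $\Phi\in\mathcal C_B$ and $\theta\ge0$. There is a random function $\xi:\Omega\to\mathbb C$ with $|\xi(x)|=e^{3\theta\one_B(x)}$ such that
\[
e^{\theta(\Phi(N)-\Phi(0))}=\E_\xi\prod_{x\in\Omega}\xi(x)^{N(x)}\qquad\text{for all }N\in\N_0^\Omega,
\]
where $\E_\xi$ is the average over $\xi$.
\end{lemma}

\begin{proof}
We take $\xi=1$ outside $B$ and choose the other coordinates independently. It therefore suffices to treat one admissible $\varphi$ with $\varphi(0)=0$.

For $j\in\mathbb Z$, put $g(j)=3|j|-\varphi(|j|)$ and $a_j=g(j+1)-2g(j)+g(j-1)$. Then $a_0=6-2\varphi(1)\ge4$, and $a_{\pm j}=-\Delta^2\varphi(j-1)$ for $j\ge1$. Thus $\sum_{j\ne0}|a_j|\le4$, and the continuous even function $f(\alpha)=\sum_{j\in\mathbb Z}a_j\cos j\alpha$ is nonnegative. We have
\[
g(j)=\frac1{4\pi}\int_{-\pi}^{\pi}(1-\cos j\alpha)\,\frac{f(\alpha)}{1-\cos\alpha}\,\mathrm d\alpha,
\]
because both sides are even, vanish at $0$, and have second differences $a_j$.

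Let $g_\epsilon$ be the same integral restricted to $|\alpha|\ge\epsilon$. Then $e^{-\theta g_\epsilon(j)}=\E e^{\mathrm ijA_\epsilon}$ for a symmetric compound Poisson variable $A_\epsilon$. Let $\zeta$ be a subsequential limit in law of $e^{\mathrm iA_\epsilon}$ on the unit circle as $\epsilon\to0$. Then $\E\zeta^j=e^{-\theta g(j)}$. The variable $\xi=e^{3\theta}\zeta$ satisfies $\E\xi^j=e^{\theta\varphi(j)}$ for all $j\ge0$.
\end{proof}

\subsection{Construction of the blocks}\label{subsec:construct}
The powers of $\mtx P$ need not converge, so we separate the blocks by gaps of random length. Put
\[
m=\lceil2e\tau\rceil\le7\tau,\qquad\mtx W=\frac1m\sum_{j=0}^{m-1}\mtx P^j.
\]
By \eqref{eq:cesaro} and $\mtx W^k-\mtx\Pi=(\mtx W-\mtx\Pi)^k$,
\begin{equation}\label{eq:W}
\|\mtx W^k-\mtx\Pi\|_\mu\le e^{-k},\qquad k\ge1.
\end{equation}

Given positive integers $n,b,k$, set $L=\max\{0,\lfloor n/b\rfloor-k(m-1)\}$. Starting at time $1$, lay down $b$ successive intervals of length $L$. Between two successive intervals, skip a number of times equal to the sum of $k$ uniform variables on $\{0,\dots,m-1\}$. All these variables are independent of each other and of the chain. The intervals fit inside $[n]$.

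The set $J$ of remaining times in $[n]$ is a union of at most $b$ intervals, and $|J|=n-bL\le bkm\le7bk\tau$. Conditioning on the gaps in \eqref{eq:SJ} and \eqref{eq:SJ4}, we obtain
\begin{equation}\label{eq:rest}
\log\E e^{\theta S_J}\le13\theta b\tau(1+7k)\quad\Big(0\le\theta\le\frac1{9\tau}\Big),\qquad(\E S_J^2)^{1/2}\le Cbk\tau.
\end{equation}

Let $\omega_1,\dots,\omega_b\in\Omega^L$ be the pieces of the trajectory on the $b$ intervals; we call them blocks. Let $N(\omega)$ be the count vector of a block $\omega$, and put $N^\circ=\sum_iN(\omega_i)$. By \eqref{eq:lip},
\begin{equation}\label{eq:delete}
|\Phi(N_{[n]})-\Phi(N^\circ)|\le S_J.
\end{equation}

If $L=0$, then $N^\circ=0$ and the next two lemmas are trivial. Suppose $L\ge1$. Write $\Ei$ and $\Var_{\mathrm{ind}}$ for expectation and variance when the blocks are independent stationary paths. The true joint law of the blocks has the following density with respect to this product law:
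\begin{equation}\label{eq:density}
\prod_{i=1}^{b-1}(1+\kappa_i),\qquad\kappa_i=\frac{[\mtx P(\mtx W^k-\mtx\Pi)](\omega_i^{\mathrm{last}},\omega_{i+1}^{\mathrm{first}})}{\mu(\omega_{i+1}^{\mathrm{first}})}.
\end{equation}

\subsection{Comparison with independent blocks}
The two laws can be almost singular. They are nevertheless comparable when tested against $e^{\theta\Phi}$.

\begin{lemma}\label{lem:decouple}
For $\Phi\in\mathcal C_B$ and $0\le\theta\le1/(27\tau)$,
\[
\log\E e^{\theta\Phi(N^\circ)}\le\log\Ei e^{\theta\Phi(N^\circ)}+b\,e^{80\theta(\tau+\rho L)-k}.
\]
\end{lemma}

\begin{proof}
Expanding \eqref{eq:density} gives
\[
\E e^{\theta\Phi(N^\circ)}=\sum_{T\subset[b-1]}A_T,\qquad A_T=\Ei\Big[e^{\theta\Phi(N^\circ)}\prod_{i\in T}\kappa_i\Big].
\]
Fix $T$, and put $U=T\cup(T+1)$, so that $|U|\le2|T|$. Condition on the blocks with index outside $U$, and let $N'$ be their total count vector. These blocks do not occur in $\prod_{i\in T}\kappa_i$. Lemma~\ref{lem:weights}, applied to $\Phi(N'+\cdot)$, gives
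\[
e^{\theta\Phi(N^\circ)}=e^{\theta\Phi(N')}\,\E_\xi\prod_{i\in U}\prod_{x}\xi(x)^{N(\omega_i)(x)}.
\]
The law of $\xi$ depends on $N'$, but not on the blocks with index in $U$.

Fix $\xi$, multiply the double product by $\prod_{i\in T}\kappa_i$, and integrate over the blocks in $U$. The integral factors over the connected components of the graph on $U$ with edges $\{i,i+1\}$, $i\in T$. With $\mtx\Xi=(\mtx D_\xi\mtx P)^L$, a component with $r$ vertices contributes
\[
\mu^{\mathrm T}\big[\mtx\Xi(\mtx W^k-\mtx\Pi)\big]^{r-1}\mtx\Xi\,\one.
\]
The matrix $\mtx\Xi$ is dominated entry-wise by $\mtx M_{3\theta}^L$. Lemma~\ref{lem:FK} and \eqref{eq:W} therefore give
\[
|A_T|\le e^{39\theta(\tau+\rho L)|U|-k|T|}\;\Ei e^{\theta\Phi(N')}.
\]

Each block visits $B$ on average $\rho L$ times. By \eqref{eq:lip} and Jensen's inequality, applied conditionally on the blocks outside $U$,
\[
\Ei e^{\theta\Phi(N^\circ)}\ge e^{-\theta\rho L|U|}\,\Ei e^{\theta\Phi(N')}.
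\]
Hence $|A_T|\le\epsilon^{|T|}\,\Ei e^{\theta\Phi(N^\circ)}$ with $\epsilon=e^{80\theta(\tau+\rho L)-k}$. Finally, $\sum_T\epsilon^{|T|}=(1+\epsilon)^{b-1}\le e^{b\epsilon}$.
\end{proof}

\begin{lemma}\label{lem:decouple2}
If $b=2$ and $\Phi\in\mathcal C_B$, then
\[
\Var\Phi(N^\circ)\le\Var_{\mathrm{ind}}\Phi(N^\circ)+Ce^{-k}(\tau+\rho L)^2.
\]
\end{lemma}

\begin{proof}
We may assume that $\varphi_x(0)=0$ for all $x$. Then
\[
\varphi_x(a+a')=\varphi_x(a)+\varphi_x(a')+\sum_{0\le i<a}\ \sum_{0\le j<a'}\Delta^2\varphi_x(i+j).
\]
The Hankel matrix $[\Delta^2\varphi_x(i+j)]_{0\le i,j<L}$ has absolute row and column sums at most $2$, so its Euclidean operator norm is at most $2$. Let $\mtx H$ be the direct sum of these matrices over $x\in B$.

For a block $\omega$, let $z(\omega)$ be the vector indexed by $x\in B$ and $0\le i<L$ whose $(x,i)$ coordinate is $1$ if $i<N(\omega)(x)$ and $0$ otherwise. Its squared length is the number $S(\omega)$ of visits of $\omega$ to $B$. Put $s=\tau+\rho L$ and
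\[
F(\omega)=\Big(\frac{\Phi(N(\omega))}{\sqrt s},\ \sqrt s,\ z(\omega)\Big),\qquad G(\omega)=\Big(\sqrt s,\ \frac{\Phi(N(\omega))}{\sqrt s},\ \mtx Hz(\omega)\Big).
\]
Then $\Phi(N^\circ)=F(\omega_1)\cdot G(\omega_2)$. Both $|F|^2$ and $|G|^2$ are at most $S^2/s+s+4S$. By \eqref{eq:SJ4}, $\E|F|^4$ and $\E|G|^4$ are at most $Cs^2$.

For scalar functions $f,g$ of a block, condition on $\omega_1^{\mathrm{last}}$ and $\omega_2^{\mathrm{first}}$ and use \eqref{eq:W} and \eqref{eq:density}. This gives
\[
|(\E-\Ei)[f(\omega_1)g(\omega_2)]|\le e^{-k}(\E f^2\,\E g^2)^{1/2}.
\]
Apply this to each coordinate of $F^{\otimes r}$ and $G^{\otimes r}$, and sum by the Cauchy--Schwarz inequality. For $r=1,2$ we get
\[
|(\E-\Ei)[\Phi(N^\circ)^r]|\le e^{-k}(\E|F|^{2r}\,\E|G|^{2r})^{1/2}\le Ce^{-k}s^r.
\]
Under either law the mean of $\Phi(N^\circ)$ is at most $2s$ in modulus. The lemma follows.
\end{proof}

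\section{Concentration and error bounds}\label{sec:bounds}

\subsection{Tail bounds of separable functions}\label{subsec:sep}
For real $y,\theta>0$, define
\[
V(y)=\sup\Var\Phi(N_{[n]}),\qquad\psi(y,\theta)=\sup\log\E e^{\theta(\Phi(N_{[n]})-\E\Phi(N_{[n]}))}.
\]
Both suprema run over $\Phi\in\mathcal C_B$ and integers $0\le n\le y$. They are nonnegative, and they are finite by \eqref{eq:lip}.

Consider the Doob martingale of $\Phi(N^\circ)$ for independent blocks. Given the earlier blocks, its $i$th increment has the form $\tilde\Phi(N(\omega_i))-\E\tilde\Phi(N(\omega_i))$. The function $\tilde\Phi$ is an average of translates of $\Phi$, so it belongs to $\mathcal C_B$. Since $L\le n/b$, for $n\le y$ we obtain
\begin{equation}\label{eq:tensor}
\Var_{\mathrm{ind}}\Phi(N^\circ)\le bV(y/b),\qquad\log\Ei e^{\theta(\Phi(N^\circ)-\Ei\Phi(N^\circ))}\le b\,\psi(y/b,\theta).
\end{equation}

\begin{lemma}\label{lem:var}
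For $y\ge\tau/\rho$, we have $V(y)\le C\tau\rho y$.
\end{lemma}

\begin{proof}
Put $y_j=2^j\tau/\rho$. By \eqref{eq:lip} and \eqref{eq:SJ4}, $V(y_0)\le C\tau^2$.

For $j\ge1$ and $1\le n\le y_j$, use the blocks with $b=2$ and $k=2j$. Then $\tau+\rho L\le2^j\tau$, so Lemma~\ref{lem:decouple2} and \eqref{eq:tensor} give $\Var\Phi(N^\circ)\le2V(y_{j-1})+C\tau^2$. By \eqref{eq:rest}, \eqref{eq:delete} and the triangle inequality for standard deviations,
\[
\sqrt{V(y_j)}\le\sqrt{2V(y_{j-1})}+Cj\tau.
\]
Divide by $2^{j/2}$ and sum over $j$. Since $\sum_jj2^{-j/2}<\infty$, we get $V(y_j)\le C2^j\tau^2=C\tau\rho y_j$. The general case follows because $V$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:rec}
For $y>0$, every positive integer $b$, and $0<\theta\le1/(54\tau)$,
\[
\psi(y,\theta)\le b\,\psi(y/b,2\theta)+C\big(b\sqrt{\theta\tau}+\theta^2\tau\rho y\big).
\]
\end{lemma}

\begin{proof}
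Let $1\le n\le y$ and $Y=\Phi(N_{[n]})$. Use $b$ blocks with
\[
k=\left\lceil160\theta\Big(\tau+\frac{\rho y}b\Big)+\log\frac1{\theta\tau}\right\rceil\le4+\frac{160\theta\rho y}b+\log\frac1{\theta\tau}.
\]
With this choice, the error term in Lemma~\ref{lem:decouple} at the parameter $2\theta$ is at most $b\theta\tau$. Put $m_0=\Ei\Phi(N^\circ)$ and
\[
\Lambda=b\,\psi(y/b,2\theta)+b\theta\tau+26\theta b\tau(1+7k).
\]
We use \eqref{eq:delete} and the Cauchy--Schwarz inequality. We then apply Lemma~\ref{lem:decouple} and \eqref{eq:tensor} to $\pm\Phi$, and \eqref{eq:rest} to $S_J$:
\[
\E e^{\pm\theta(Y-m_0)}\le\Big(\E e^{\pm2\theta(\Phi(N^\circ)-m_0)}\;\E e^{2\theta S_J}\Big)^{1/2}\le e^{\Lambda/2}.
\]
By Jensen's inequality, the bound with the minus sign gives $\theta(m_0-\E Y)\le\Lambda/2$. The bound with the plus sign then gives $\log\E e^{\theta(Y-\E Y)}\le\Lambda$. To finish, insert the upper bound on $k$ and use $x(1+\log(1/x))\le2\sqrt x$ for $x=\theta\tau\le1$.
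\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We first show that there is an absolute constant $a\in(0,1/54]$ such that
\begin{equation}\label{eq:claim}
\psi(y,\theta)\le1\qquad\text{whenever}\quad0<\theta\tau\le a\quad\text{and}\quad\theta^2\tau\rho y\le a^2.
\end{equation}
Fix $b=10^4$. We prove \eqref{eq:claim} for $y\le b^j\tau/\rho$ by induction on $j\ge1$.

Suppose $y\le b\tau/\rho$. By \eqref{eq:lip}, $\Phi(N_{[n]})-\E\Phi(N_{[n]})\le S_{[n]}+\rho n$. So \eqref{eq:SJ} gives $\psi(y,\theta)\le14\theta(\tau+\rho y)\le14(1+b)a$, which is at most $1$ for small $a$.

Now suppose $b^j\tau/\rho<y\le b^{j+1}\tau/\rho$ with $j\ge1$, and put $\theta_1=100\theta$. Then
\[
(\theta_1\tau)^2\le\theta_1^2\tau\rho\,\frac yb=\theta^2\tau\rho y\le a^2,
\]
so $\psi(y/b,\theta_1)\le1$ by the induction hypothesis. Let $X=\Phi(N_{[n]})-\E\Phi(N_{[n]})$ with $n\le y/b$. Since $\mathcal C_B$ is closed under negation, $\E e^{\theta_1|X|}\le2e$. Expand $e^{2\theta X}$ and compare its terms of order at least three with those of $e^{\theta_1|X|}$. This gives
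\[
\E e^{2\theta X}\le1+2\theta^2V(y/b)+2e\cdot50^{-3}.
\]
Lemma~\ref{lem:var} applies because $y/b\ge\tau/\rho$. Also $2e\cdot50^{-3}b<1/2$. Hence $b\,\psi(y/b,2\theta)\le1/2+Ca^2$, and Lemma~\ref{lem:rec} yields
\[
\psi(y,\theta)\le\tfrac12+C(a^2+10^4\sqrt a).
\]
The constant here depends on neither $j$ nor $a$. For small $a$ the right side is at most $1$, which proves \eqref{eq:claim}.

Now let $n$ be arbitrary and $0<\theta\le a/(2\tau)$. Apply Lemma~\ref{lem:rec} once more, this time with $b=\lceil4\theta^2\tau\rho n/a^2\rceil$. By \eqref{eq:claim}, $\psi(n/b,2\theta)\le1$. Therefore
\[
\psi(n,\theta)\le C(b+\theta^2\tau\rho n)\le C(1+\theta^2\tau\rho n).
\]
Applied to $\pm\Phi$, this is \eqref{eq:mgf}.

Markov's inequality with $\theta=c's/(\tau(n\rho+s))$, for a small absolute $c'$, gives \eqref{eq:tail} with some absolute prefactor $C'\ge2$. The prefactor can be replaced by $2$, because
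\begin{equation}\label{eq:prefactor}
\min\{1,C'e^{-x}\}\le2e^{-x/\log_2C'}.\qedhere
\end{equation}
\end{proof}

\begin{remark}
Taking $\varphi_x(j)=\min\{j,1\}$ shows that the number of distinct states visited in $n$ steps is sub-Gaussian around its mean, with variance proxy $Cn/\eta_p(\mtx P)$. We do not know whether Theorem~\ref{thm:sep} holds for all $1$-Lipschitz $\varphi_x$, without the condition on $\Delta^2\varphi_x$.
\end{remark}

\subsection{Tail bounds of MLE}
The pairs $(u_k,u_{k+1})$ form an irreducible chain on $\{(u,v):p(u,v)>0\}$ with invariant distribution $\mu_2$. Let $\mtx P_2$ be its transition matrix. The next lemma and its proof are due to Huang and Li \cite[Theorem 3.3(4)]{HLa}. We recall the argument because we allow zero entries in $\mtx P$.

\begin{lemma}\label{lem:pair}
We have $1/\eta_p(\mtx P_2)\le1+1/\eta_p(\mtx P)$.
\end{lemma}

\begin{proof}
Let $h$ have mean zero under $\mu_2$. Put $h_1(u)=\sum_vp(u,v)h(u,v)$, which has mean zero under $\mu$, and $f=(\Id-\mtx P_2)h$. Then $f(u,v)=h(u,v)-h_1(v)$, so $\sum_vp(u,v)f(u,v)=(\Id-\mtx P)h_1(u)$. By Jensen's inequality, $\eta_p(\mtx P)\|h_1\|_\mu\le\|f\|_{\mu_2}$. Now use $\|h\|_{\mu_2}\le\|f\|_{\mu_2}+\|h_1\|_\mu$.
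\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MLE}(1)(2)]
For every event $A$, the Cauchy--Schwarz inequality gives $\Prb_\nu(A)\le\|\nu/\mu\|_\mu\Prb_\mu(A)^{1/2}$. So we may assume $\nu=\mu$. Entries with $p(u,v)=0$ have no error and can be removed from $B$.

We apply Theorem~\ref{thm:sep} to $\mtx P_2$, with $\rho=\mu_2(B)$ and $\tau=1+1/\eta_p(\mtx P)\le3/\eta_p(\mtx P)$. The count vector of this chain is $n\mtx R_n$. Put
\[
Y_q=n\|\err\|_{q,B},\qquad\ell(s)=\frac{s^2}{\tau(n\rho+s)},\qquad\sigma=\sqrt{n\tau\rho}+\tau.
\]
Call a random variable $X$ \emph{controlled} if $\Prb\{|X|\ge s\}\le Ce^{-c\ell(s)}$ for all $s>0$, with absolute constants. By \eqref{eq:prefactor}, it suffices to show that $Y_q-\E Y_q$ is controlled, and that $Y_q$ is controlled when $q\ge2$.

If $X$ is controlled, then $\E|X|\le C\sigma$ by integration. Moreover, any $X'$ with $|X'|\le|X|+C\sigma$ is controlled. This is because $\ell(s)$ is bounded by an absolute constant for $s\le2C\sigma$, and $\ell(s/2)\ge\ell(s)/4$ for all $s$.

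Suppose first that $1\le q\le2$. Define the convex $1$-Lipschitz function
\[
h(x)=\begin{cases}|x|^q/q,&|x|\le1,\\ |x|-1+1/q,&|x|>1.\end{cases}
\]
For $r>0$ and $x\in\R^B$, put $H_r(x)=r\sum_{e\in B}h(x_e/r)$. This function is convex, vanishes at $0$, and equals $r/q$ on the sphere $\|x\|_q=r$. By convexity along rays,
\[
H_r(x)\le\|x\|_q/q\ \text{ if }\|x\|_q\le r,\qquad H_r(x)\ge\|x\|_q/q\ \text{ if }\|x\|_q\ge r.
\]
Let $X_r$ be the value of $H_r$ at the entries of $n(\err)$ in $B$. It is a function in $\mathcal C_B$ of the count vector. The event $\{Y_q\le r\}$ forces $X_r\le r/q$, and the event $\{Y_q\ge r+s\}$ forces $X_r\ge(r+s)/q$. One of these two events therefore forces $|X_r-\E X_r|\ge s/4$. By \eqref{eq:tail},
\[
\Prb\{Y_q\le r\}\,\Prb\{Y_q\ge r+s\}\le2e^{-c\ell(s)}.
\]
This extends to $r=0$: apply it to the pair $(\epsilon,s-\epsilon)$ and let $\epsilon\to0$.

Let $M$ be a median of $Y_q$. Taking $r=M$, and $r=M-s$ when $s\le M$, shows that $Y_q-M$ is controlled. Thus $|\E Y_q-M|\le C\sigma$, and $Y_q-\E Y_q$ is controlled.

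Now suppose $q\ge2$. Apply \eqref{eq:cha} for $\mtx P_2$ to the indicator of each entry in $B$, and sum. This gives $\E Y_2^2\le4n\tau\rho$. Consequently
\[
0\le Y_q\le Y_2\le|Y_2-\E Y_2|+2\sigma,\qquad\E Y_q\le2\sigma.
\]
Hence both $Y_q$ and $Y_q-\E Y_q$ are controlled.
\end{proof}

\subsection{Expectation bound in total variation}

\begin{proof}[Proof of Theorem~\ref{thm:MLE}(3)]
Let $\hat\mu_n(u)=\sum_vr_n(u,v)=N_{[n]}(u)/n$. We use the standard decomposition
\[
r_n(u,v)-\mu_2(u,v)=\big[r_n(u,v)-\hat\mu_n(u)p(u,v)\big]+p(u,v)\big[\hat\mu_n(u)-\mu(u)\big].
\]
The first bracket is the average of the $n$ martingale differences $\one_{\{u_k=u\}}(\one_{\{u_{k+1}=v\}}-p(u,v))$. Its second moment is therefore at most $\mu_2(u,v)/n$. By \eqref{eq:cha}, the second bracket has second moment at most $4\mu(u)/(n\eta_p(\mtx P))$. Summing over $u,v$ and using $\sum_vp(u,v)=1$, we get
\[
\E\|\err\|_1\le\sum_{u,v}\sqrt{\frac{\mu_2(u,v)}n}+2\sum_u\sqrt{\frac{\mu(u)}{n\eta_p(\mtx P)}}.
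\]
Dividing by $2$ gives the claim.
\end{proof}

\appendix
\section{Limits of the IP gap}\label{sec:app}
The first example shows that the Gaussian rate in Theorem~\ref{thm:MLE} cannot be improved. The second shows that the theorem fails for general norms.

\begin{example}[Two states]\label{ex:sharp}
Let $\mu=(\rho,1-\rho)$ with $0<\rho\le1/2$, and let $\mtx P=(1-\eta)\Id+\eta\mtx\Pi$ with $0<\eta\le1$. Then $\eta_p(\mtx P)=\eta$. Take $B$ to be the first row, so that $\mu_2(B)=\rho$.

For every $q$ we have $Z\ge|\hat\mu_n(1)-\rho|/2$, and $\sqrt n\,\E Z$ is bounded in $n$. The variable $\sqrt n(\hat\mu_n(1)-\rho)$ is asymptotically normal with variance $\rho(1-\rho)(2-\eta)/\eta\ge\rho/(2\eta)$. Hence
\[
\liminf_{s\to\infty}\ \liminf_{n\to\infty}\ s^{-2}\log\Prb\{Z-\E Z\ge s/\sqrt n\}\ge-4\eta/\rho.
\]
\end{example}

For periodic chains, sums with alternating signs already rule out a general bounded differences inequality; see \cite{Pau}. In the next example the chain is reversible and aperiodic, and the function depends only on $\mtx R_n$.

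\begin{example}[A norm that does not concentrate]\label{ex:counter}
For every $n=3l$ with $l\ge1$, there are a reversible $\mtx P$ with $\|\mtx P-\mtx\Pi\|_\mu\le1/2$ and a norm $\|\cdot\|_*\le\|\cdot\|_1$ such that
\begin{equation}\label{eq:counter}
\Prb\left\{\big|\,\|\err\|_*-z\,\big|\ge0.15\right\}\ge0.01\qquad\text{for every }z\in\R.
\end{equation}
Note that changing one state of the trajectory changes this norm by at most $4/n$.

We use the theorem of Lubotzky, Phillips and Sarnak \cite{LPS}: if $D-1$ is a prime congruent to $1$ modulo $4$, then there are connected $D$-regular graphs of arbitrarily large girth whose adjacency eigenvalues, other than $D$, have modulus at most $2\sqrt{D-1}$. Take such a graph with $D\ge100n$ and girth greater than $2n$. Let $\mtx P$ be its simple random walk, so that $\|\mtx P-\mtx\Pi\|_\mu\le2/\sqrt D\le1/2$. Since $d\ge D$, we can choose a set $U$ of vertices with $1/(4n)\le\mu(U)\le1/(3n)$.

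Call a self-avoiding path $(v_0,\dots,v_n)$ \emph{marked} if $v_i\in U$ for some $l\le i\le2l$. Let $\mathcal F$ consist of the sets of directed edges of marked paths, together with all singletons in $\Omega^2$. Define
\[
\|\mtx A\|_*=\max_{F\in\mathcal F}\sum_{(u,v)\in F}|\mtx A(u,v)|.
\]
Then $\|\mtx D_\mu\mtx P\|_*\le n/(Dd)\le0.01$. The trajectory backtracks with probability at most $n/D\le0.01$, and otherwise it is self-avoiding.

Let $S$ be the number of visits to $U$ at times $l+1,\dots,2l+1$. Then $\E S\ge1/12$, and summing covariances gives $\Var S\le3\,\E S$. Thus $\Prb\{S>0\}\ge(\E S)^2/\E S^2\ge1/37$. With probability at least $1/37-0.01>0.01$, the trajectory is therefore a marked path. In that case $\|\mtx R_n\|_*=1$.

On the other hand, the trajectory is self-avoiding and misses $U$ with probability at least $1-(n+1)/(3n)-0.01>1/2$. It then cannot meet a marked path on both sides of a vertex of $U$, since this would create a cycle of length at most $2n$. It shares at most $2l$ edges with each marked path, so $\|\mtx R_n\|_*\le2/3$.

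So $\|\err\|_*\ge0.99$ and $\|\err\|_*\le0.68$ each hold with probability at least $0.01$. This proves \eqref{eq:counter}.
\end{example}

\end{document}
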